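# SHARP LIMITS TO VARIABLE SELECTION FOR THE CENTROID CLASSIFIER WITH CORRELATED NORMAL DATA

Claude

*Autonomous unpublished manuscript*

## Summary

When the centroids are known, a variable with the same mean in both populations has no effect on the centroid-based classifier. We show that when the centroids are estimated, such variables can cancel correlated noise, and we determine how much can be gained. We treat two equally likely normal populations that differ by a fixed number of mean shifts, with bounded variances and covariance eigenvalues bounded away from zero. Both training samples have size $n\to\infty$, the dimension $p$ is at least a power of $n$, and $\log p=o(n)$. We give a lower bound to the error rate of every set of $O\{(n/\log p)^{1/2}\}$ variables. Under an approximate factor condition the bound is attained, and we also find the limiting error curve of the sequential, leave-one-out selector of Hall & Miller (2010), run from a given set of shifted variables. For equicorrelated data with equal shifts and $p\geq n^\beta$, $\beta>1/2$, their original algorithm with a suitable ceiling on model size attains the Bayes error, using asymptotically the fewest variables with which the centroid classifier can do so. In the same problem, every set of variables can be almost as poor as guessing when the centroids are known. The exponent $1/2$ cannot be reduced.

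*Key words:* Bayes error; centroid-based classifier; cross-validation; factor model; gradient flow; lower bound; sequential variable selection; wrapper methods.

## 1. Introduction

The centroid-based classifier assigns a new observation to the population with the nearer sample mean. It ignores correlation, and so avoids the instability of Fisher's rule in high dimensions (Bickel & Levina 2004). The price can be high. Fan, Feng & Tong (2012, Section 2) illustrate it with equicorrelated data in which a few components are shifted. As the correlation increases, the Bayes error falls to zero, while the error of the centroid rule rises. With known centroids, restricting the rule to the shifted components changes nothing.

Hall & Miller (2010) choose variables for this and other classifiers one at a time, so as to minimize the leave-one-out error rate. Their Theorem 2 shows that if a fixed number of components are shifted by an amount of larger order than $\log p$, then, with probability tending to 1, only shifted components are chosen, and the error rate tends to zero. It is natural to ask how well the method can do when the shifts are bounded and the samples grow. An obvious benchmark is the error of the best set of variables when the centroids are known.

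In this paper we show that the method can do far better than that benchmark. The weight that the classifier gives to an unshifted variable is the difference of its two sample means. This is pure estimation error, of order at most $h=(n^{-1}\log p)^{1/2}$. By choosing about $1/h$ variables whose errors have helpful signs, the selector can move the discriminant direction by a fixed amount.

For example, suppose that all variances equal 1, all correlations equal $\rho\in(0,1)$, one component is shifted by $\mu$, and $p\geq n^\beta$ with $\beta>1/2$ and $\log p=o(n)$. With known centroids no set of variables has error below $\Phi(-|\mu|/2)$, where $\Phi$ is the standard normal distribution function. We prove that the sequential algorithm reaches the limiting Bayes error, $\Phi\{-|\mu|/(2\sqrt{1-\rho})\}$, after

$$
\frac{|\mu|}{2}\left\{\frac{n}{(1-\rho)\log(p/\sqrt n)}\right\}^{1/2}
$$

steps. Exhaustive search cannot reduce this number by any fixed fraction. When $\mu=1$ and $\rho=0.9$ the two error rates are $0.309$ and $0.057$.

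More generally, we give a lower bound for all sets of $O(1/h)$ variables, with no structural assumption on the dependence. For approximate factor models we show that it is attained, and that the sequential algorithm follows a deterministic gradient flow. All the results concern normal data, a fixed number of shifts and growing samples. They complement those of Hall & Miller, who keep the sample sizes fixed and do not assume normality.

The main difficulty is that the leave-one-out error is a discontinuous criterion that is reused at every step. A step changes the classification of about $nh$ observations, and the logarithm of the number of possible models is also of order $nh$. A direct union bound therefore cannot rule out a spurious local minimum at which the algorithm stops. We overcome this by showing that the most recently chosen variables smooth the criterion.

Work on centroid and independence rules includes that of Fan & Fan (2008), Ingster, Pouet & Tsybakov (2009) and Hall & Pham (2010), where the estimation errors of unshifted variables act as noise. Cai & Liu (2011), Fan, Feng & Tong (2012) and Mai, Zou & Yuan (2012) approach the Bayes error by changing the classifier so that it uses covariances. We do not claim better rates than theirs. Wrapper methods are discussed by Kohavi & John (1997), Ng (1998) bounds their error when the search is exact, and Cover & Van Campenhout (1977) show that in general no non-exhaustive search is optimal. The idea that selecting among random weights can replace training comes from work on pruning neural networks (Malach *et al.* 2020; Ramanujan *et al.* 2020). The closest result we know is that of Ye *et al.* (2020), who bound the squared training loss of greedy selection, with repetition, from a randomly weighted network. Here the weights are the classifier's own estimation errors, the criterion is a count, and we obtain sharp limits for the error on new data.

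## 2. Model and methodology

### 2.1. Model and estimator of error rate

Let $\Pi_j$ be the $\mathrm N(j\delta,\Sigma)$ distribution on $\mathbb R^p$, for $j=0,1$, with equal prior probabilities. We observe independent samples $X_{j1},\ldots,X_{jn}$ from $\Pi_j$, with means $\bar X_j$, and put $d=\bar X_1-\bar X_0$. The integer $r\geq1$ and the nonzero numbers $\delta_1,\ldots,\delta_r$ are fixed, and the other components of $\delta$ vanish. We call the variables in $\mathcal I=\{1,\ldots,r\}$ *informative*, and those in $\mathcal N=\{r+1,\ldots,p\}$ *null*. The letter $A$ always denotes a nonempty subset of $\mathcal I$.

Both $p$ and $\Sigma$ depend on $n$. Let $\lambda_1\geq\cdots\geq\lambda_p$ be the eigenvalues of $\Sigma$. We assume throughout that, for a fixed $\sigma>0$,

$$
\max_k\Sigma_{kk}\leq1,\qquad \lambda_p\geq\sigma^2,\qquad \log n=O(\log p),\qquad h=(n^{-1}\log p)^{1/2}\to0. \tag{1}
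$$

Some results also need the approximate factor condition

$$
\lambda_{q+1}=o(1/h)\quad\text{for some } q=o(\log p). \tag{2}
$$

This permits $q$ factors of any strength, together with further dependence whose spectral norm may diverge.

For a set $S$ of indices, $\#S$ is its size and $v_S$ is the vector $v$ with the components outside $S$ replaced by zero. We write $e_k$ for the $k$th coordinate vector and $\|\cdot\|$ for the Euclidean norm, and put

$$
\langle u,v\rangle=u^{\mathrm T}\Sigma v,\qquad |v|=\langle v,v\rangle^{1/2}.
$$

The centroid classifier based on $S$ assigns $X$ to $\Pi_1$ if $d_S^{\mathrm T}\{X-\frac12(\bar X_0+\bar X_1)\}>0$. Let $\mathrm{err}(S)$ be its error rate on new data, conditional on the training samples. Let $\widehat{\mathrm{err}}(S)$ be the proportion of the $2n$ training observations that are misclassified when each, in turn, is left out of its own centroid. Define

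$$
c_A=\tfrac12\|\delta_A\|^2,\qquad \Psi_A(x)=\Phi(-c_A/x)\quad(x>0).
$$

The function $\Psi_A$ is increasing and Lipschitz. With known centroids, every set $S$ with $S\cap\mathcal I=A$ would have error rate $\Psi_A(|\delta_A|)$. A set with no informative variable has error rate $1/2$.

### 2.2. Algorithm

The *original algorithm* of Hall & Miller starts from the empty set. Given the current set $S$, it adjoins the index $k$ that minimizes $\widehat{\mathrm{err}}(S\cup\{k\})$. Ties are broken by a score computed from the variables in $S\cup\{k\}$, such as their mean or median measure of authority, and then by the smallest index. The algorithm continues if the best candidate lowers $\widehat{\mathrm{err}}$, and stops if it raises it. Either convention may be used in the case of equality. As Hall & Miller recommend, there is also a ceiling on model size.

Write $\hat S(A,t)$ for the output when the algorithm starts from $A$, takes its candidates from $\mathcal N$, and is allowed at most $t$ steps. Restarts from chosen subsets are suggested in Section 2.3 of their paper. No knowledge of $\mathcal I$ is needed to list the possible starts, because $\mathcal I=\{k:|d_k|>3h\}$ with probability tending to 1.

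We shall see that the original algorithm reduces to the case $A=\mathcal I$ if, for some fixed $\epsilon_0>0$,

$$
\Psi_{A\cup\{k\}}(|\delta_{A\cup\{k\}}|)\leq\Psi_A(|\delta_A|)-\epsilon_0\quad\text{for all } A \text{ and all } k\in\mathcal I\setminus A. \tag{3}
$$

This is vacuous when $r=1$. It also holds when the informative variables have a common shift $\mu$, a common variance $a$ and a common covariance $b$. In that case $\|\delta_A\|^4/|\delta_A|^2=\mu^2/\{b+(a-b)/\#A\}$, and $a-b\geq\sigma^2$.

### 2.3. Corrections that null variables can supply

Adjoining a null variable $k$ to a weight vector $w$ reduces the variance $|w|^2$ by about $2y_k(w)$, where $y_k(w)=-d_k\langle e_k,w\rangle$. Define

$$
\hat H_t(w)=\max_{S\subseteq\mathcal N,\ \#S\leq t}\ \sum_{k\in S}y_k(w),\qquad H(w)=E\,\hat H_{\lceil1/h\rceil}(w). \tag{4}
$$

The deterministic function $H$ is a seminorm. It is therefore the support function of the symmetric, compact, convex set

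$$
K=\{v:\langle v,w\rangle\leq H(w)\text{ for all }w\}.
$$

Since $H$ vanishes on vectors orthogonal to all $e_k$ with $k\in\mathcal N$, the elements of $K$ are supported on $\mathcal N$.

The next result shows that $K$ consists, roughly, of the vectors of bounded $\ell_1$ norm that are spread over more than $n^{1/2}$ null variables. Let $\mathcal B=\{v:|v|\leq1\}$. Let $V_\gamma$ be the set of vectors supported on $\mathcal N$ with $\|v\|_1\leq1$ and $\|v\|_\infty\leq1/\lceil n^{1/2}p^\gamma\rceil$.

**Proposition 1.** *Assume (1) and fix $\gamma>0$. Then, for large $n$,*

$$
\sigma\gamma^{1/2}V_\gamma\subseteq K+o(1)\,\mathcal B,\qquad K\subseteq3V_\gamma+3\gamma^{1/2}\mathcal B.
$$

## 3. Theoretical properties

### 3.1. Lower bound for all sets of variables

The smallest error rate that can be achieved by adding at most $t$ null variables to $A$ is

$$
\mathrm{err}^*(A,t)=\min\{\mathrm{err}(A\cup S):S\subseteq\mathcal N,\ \#S\leq t\}.
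$$

A lower bound to this quantity applies to every selector, including one that knows $\delta$ and $\Sigma$. Put

$$
D_A(\tau)=\min_{v\in\tau K}|\delta_A+v|. \tag{5}
$$

**Theorem 1.** *Assume (1), and fix $A$ and $T>0$.*

*(i) Uniformly in integers $0\leq t\leq T/h$,*

$$
\mathrm{err}^*(A,t)\geq\Psi_A\{D_A(th)\}-o_p(1).
$$

*(ii) If (2) also holds, then $\mathrm{err}^*(A,t)=\Psi_A\{D_A(th)\}+o_p(1)$, uniformly in the same range.*

*(iii) If $\sum_{k\in\mathcal N}|\Sigma_{jk}|=o(n^{1/2})$ for each $j\in A$, then $\mathrm{err}^*(A,p)=\Psi_A(|\delta_A|)+o_p(1)$.*

Part (i) implies that $o(1/h)$ null variables cannot improve on the known-centroid error. Part (iii) shows that no number of them can do so if the informative variables are too weakly connected to the rest.

### 3.2. Accuracy of the sequential algorithm

Let $x(\tau)$ be the gradient flow of $H$ started at $\delta_A$. That is, $x$ is Lipschitz, $x(0)=\delta_A$ and, for almost all $\tau$,

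$$
-\dot x(\tau)\in K,\qquad \langle-\dot x(\tau),x(\tau)\rangle=H\{x(\tau)\}. \tag{6}
$$

These conditions say that $-\dot x$ is a subgradient of the convex function $H$. The solution exists and is unique, and $H\{x(\tau)\}$ is nonincreasing (Brezis 1973, Theorems 3.1 and 3.2). Put $F_A(\tau)=|x(\tau)|$.

The theorem below gives the error rate of the algorithm, with its stopping rule in force, as a function of the number of steps allowed.

**Theorem 2.** *Assume (1) and (2), and fix $A$ and $T>0$.*

*(i) Uniformly in integers $0\leq t\leq T/h$,*

$$
\mathrm{err}\{\hat S(A,t)\}=\Psi_A\{F_A(th)\}+o_p(1).
$$

*(ii) For all $\tau,\tau_0>0$,*

$$
F_A(\tau)^2-D_A(\tau_0)^2\leq\frac{\tau_0}{\tau+\tau_0}\{|\delta_A|^2-D_A(\tau_0)^2\}. \tag{7}
$$

*(iii) If $th\to\infty$ and $th^2\to0$, then $\mathrm{err}\{\hat S(A,t)\}\leq\mathrm{err}^*(A,\lfloor T/h\rfloor)+o_p(1)$.*

*(iv) If (3) holds then, with probability tending to 1, the original algorithm with ceiling $r+t$ returns $\hat S(\mathcal I,t)$ for every $t$.*

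Thus, on the scale $1/h$, sequential search comes within any fixed distance of the best possible error at the cost of a constant factor in model size. The relation between $F_A$ and $D_A$ is analogous to that between forward stagewise regression and the lasso (Efron *et al.* 2004).

Whether or not (3) holds, we may run the algorithm from each of the $2^r-1$ sets $A$, with $t$ as in (iii), and keep the output with the smallest $\widehat{\mathrm{err}}$. By (iii) and Lemma 1 in the Appendix, the result is asymptotically at least as accurate as every set of $O(1/h)$ variables. We make no claim about runs of order $n/\log p$ or longer.

## 4. Theoretical illustrations

### 4.1. Example where the noise has a few common factors

Let $\Sigma=\Lambda\Lambda^{\mathrm T}+\sigma^2I_p$, where $\Lambda$ has a fixed number of columns. Let $\Lambda_0$ be $\Lambda$ with its first $r$ rows replaced by zeros. Suppose that $\Lambda_0$ has $p_1$ nonzero rows, that $p_1\to\infty$, and that the smallest eigenvalue of $p_1^{-1}\Lambda_0^{\mathrm T}\Lambda_0$ is bounded away from zero. Fisher's rule then removes the factors completely. The next theorem shows that the threshold at which variable selection can do the same is $p_1\approx n^{1/2}$.

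**Theorem 3.** *Assume (1) and the model above. Then the Bayes error converges to $\Phi\{-\|\delta\|/(2\sigma)\}$.*

*(i) If $p_1\geq n^{1/2}p^\gamma$ for a fixed $\gamma>0$, and if $th\to\infty$ and $th^2\to0$, then $\mathrm{err}\{\hat S(\mathcal I,t)\}$ converges in probability to the same limit.*

*(ii) If $p_1=o(n^{1/2})$, then the minimum of $\mathrm{err}(S)$ over all sets $S$ equals $\min_A\Psi_A(|\delta_A|)+o_p(1)$.*

Under (3), and in particular when $r=1$, part (i) applies to the original algorithm.

### 4.2. Example where the components are equicorrelated

Let all variances equal 1 and all correlations equal a fixed $\rho\in(0,1)$, and let $\delta_1=\cdots=\delta_r=\mu$. Put

$$
t^*=\frac{r|\mu|}{2}\left\{\frac{n}{(1-\rho)\log(p/\sqrt n)}\right\}^{1/2}.
$$

In this case the sequential algorithm attains the lower bound at each model size.

**Theorem 4.** *Assume (1) and the model above, and that $p\geq n^\beta$ for a fixed $\beta>1/2$. For each fixed $T$, and uniformly in integers $0\leq t\leq Tt^*$, both $\mathrm{err}^*(\mathcal I,t)$ and the error rate of the original algorithm with ceiling $r+t$ equal*

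$$
\Phi\left[-\frac{|\mu|}{2}\left\{\frac{1-\rho}{r}+\rho\left(1-\frac t{t^*}\right)_+^2\right\}^{-1/2}\right]+o_p(1). \tag{8}
$$

*For $t\geq t^*$ this is the limiting Bayes error. For each fixed $\epsilon>0$, with probability tending to 1, every set of at most $(1-\epsilon)t^*$ variables has an error rate that exceeds the Bayes error by at least a positive constant.*

By taking $\mu$ small and then $\rho$ close to 1, we can make the error of the algorithm as small as we please, while the known-centroid error of every set is as close to $1/2$ as we please.

The example supports Hall & Miller's advice against preliminary screening: a perfect screen, which removed exactly the null variables, would remove the entire gain. It also calls for care in interpreting the selected variables. Suppose that a selected set $S\supseteq\mathcal I$ of size $O(1/h)$ is kept, but the centroids are recomputed from new samples of size $n$, with mean difference $d'$. Then $E\|d'_{S\cap\mathcal N}\|_1=O(h^{-1}n^{-1/2})\to0$, and by Lemma 1 the error returns to its value at $t=0$. The improvement holds for new observations, but it does not survive refitting.

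## Appendix: Proofs

Constants $C,C_1,\ldots$ may depend on $T$, $\delta$ and the constants in (1), and $n$ is taken to be large. We use the inequalities of Hoeffding and Bennett, and the facts that an $a$-Lipschitz function of a standard normal vector has variance at most $a^2$ and deviates from its mean by more than $u$ with probability at most $2\exp\{-u^2/(2a^2)\}$. See Boucheron, Lugosi & Massart (2013).

Since $|\langle e_k,w\rangle|\leq|w|$ and $E\|d_{\mathcal N}\|_\infty\leq\{2+o(1)\}h$, we have $H(w)\leq3|w|$. Hence $H$, $D_A$ and $x$ are 3-Lipschitz. Also $F_A\geq D_A\geq\sigma\|\delta_A\|$.

### A.1. Uniform approximation of the error rate

Normal sample means are independent of the residuals, and the residuals are symmetric. We may therefore write

$$
X_{ji}=\bar X_j+(-1)^j(Z_{ji}-\bar Z_j),\qquad Z_{ji}=G_{ji}+\sigma\xi_{ji},
$$

where the vectors $G_{ji}\sim\mathrm N(0,\Sigma-\sigma^2I_p)$ and $\xi_{ji}\sim\mathrm N(0,I_p)$ are independent of one another and of $(\bar X_0,\bar X_1)$. Superscripts will denote their components.

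Leaving out an observation multiplies its distance from its own centroid by $n/(n-1)$. Put $\kappa=n^2/(n-1)^2-1=O(n^{-1})$. Then, almost surely, $X_{ji}$ is counted as an error in $\widehat{\mathrm{err}}(S)$ if and only if

$$
d_S^{\mathrm T}Z_{ji}+\tfrac12\kappa\|(Z_{ji}-\bar Z_j)_S\|^2>c_j(S),\qquad c_j(S)=\tfrac12\|d_S\|^2+d_S^{\mathrm T}\bar Z_j. \tag{9}
$$

Let $\mathcal E$ be the event that $d-\delta$, $\bar X_j-j\delta$ and $\bar Z_j$ all have supremum norm at most $3h$, and that $\max_{j,i}\|Z_{ji}\|_\infty\leq C(\log p)^{1/2}$. By (1), $P(\mathcal E)\to1$ if $C$ is large. On $\mathcal E$ we have $|d_S|\geq\frac12\sigma\|\delta_A\|$ whenever $S\supseteq A$.

**Lemma 1.** *Assume (1) and $th^2\to0$. Uniformly in sets $S$ with $S\cap\mathcal I=A$ and $\#(S\cap\mathcal N)\leq t$, both $\mathrm{err}(S)$ and $\widehat{\mathrm{err}}(S)$ equal $\Psi_A(|d_S|)+o_p(1)$.*

*Proof.* On $\mathcal E$, each of $\frac12d_S^{\mathrm T}(\bar X_0+\bar X_1)$, $\frac12d_S^{\mathrm T}\delta$ and $c_j(S)$ equals $c_A+O(h+th^2)$. This gives the result for $\mathrm{err}$.

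The quadratic term in (9) is $O\{(t+r)h^2\}$. So, for fixed $\epsilon>0$, $\widehat{\mathrm{err}}(S)$ lies between the proportions of the $d_S^{\mathrm T}Z_{ji}$ that exceed $c_A+\epsilon$ and $c_A-\epsilon$. Given $d$, these proportions have means within $C\epsilon$ of $\Psi_A(|d_S|)$. There are $e^{o(n)}$ sets $S$, so Hoeffding's inequality completes the proof. ∎

### A.2. The largest gains are nearly equal

**Lemma 2.** *Assume (1), fix $T$, and put $\Delta(w)=\max_{0\leq t\leq T/h}|\hat H_t(w)-thH(w)|$. Then (i) $\sup_{w\in\mathcal B}E\Delta(w)\to0$; and (ii) if (2) holds, $\sup_{w\in\mathcal B}\Delta(w)\to0$ in probability.*

*Proof.* (i) We adapt the degrees-of-freedom calculation for soft thresholding (Stein 1981; Donoho & Johnstone 1995). Fix $w\in\mathcal B$, write $y_k=y_k(w)$, and discard the $y_k$ that vanish identically. The others are jointly normal and nonsingular, with zero means and variances at most $2/n$.

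Let $m=\lceil(T+1)/h\rceil$. Let $\nu$ be the $(m+1)$th largest of the positive $y_k$, or 0 if there is none, and put $\chi_k=(y_k-\nu)_+$. Then

$$
0\leq\hat H_t(w)-t\nu\leq\sum_k\chi_k\qquad(0\leq t\leq m). \tag{10}
$$

As a function of $y$, $\nu$ is 1-Lipschitz in the supremum norm. Near almost every $y$, at most $m$ of the $\chi_k$ are nonzero, and each has a gradient of $\ell_1$ norm at most 2. Since $\nu\geq0$, Gaussian integration by parts gives

$$
E\sum_k\chi_k^2\leq E\sum_ky_k\chi_k=\sum_{k,l}\mathrm{cov}(y_k,y_l)\,E\frac{\partial\chi_k}{\partial y_l}\leq\frac{4m}{n}.
$$

By the Cauchy–Schwarz inequality, $E\sum_k\chi_k\leq2mn^{-1/2}$. Also $\mathrm{var}(\nu)\leq2/n$. Hence, by (10),

$$
E\max_{t\leq m}|\hat H_t(w)-tE\nu|\leq4mn^{-1/2}=O\{(\log p)^{-1/2}\}.
$$

Taking $t=\lceil1/h\rceil$ shows that $E\nu=h\{H(w)+o(1)\}$, uniformly in $w$. This proves (i).

(ii) Write $\Sigma=BB^{\mathrm T}+\Omega$, where the $p\times q$ matrix $B$ carries the $q$ leading eigencomponents. Then $d-\delta=(2/n)^{1/2}(B\zeta_1+\Omega^{1/2}\zeta_2)$, with $\zeta_1,\zeta_2$ independent standard normal vectors.

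The rows of $B$ have norm at most 1. Deleting the term in $\zeta_1$ therefore changes $\hat H_t(w)$ by at most $Th^{-1}(2/n)^{1/2}\|\zeta_1\|$, for all $t\leq T/h$ and $w\in\mathcal B$. This bound has mean $O\{(q/\log p)^{1/2}\}\to0$. After the deletion, $\hat H_t(w)$ is Lipschitz in $\zeta_2$, with constant at most

$$
(2t\lambda_{q+1}/n)^{1/2}=o\{(\log p)^{-1/2}\}.
$$

By (i), Gaussian concentration and a union bound, $\Delta\to0$ in probability uniformly over any deterministic set of $p^{O(1)}$ points of $\mathcal B$.

The dual Sudakov inequality (Pajor & Tomczak-Jaegermann 1986) states that, for any norm $\|\cdot\|_*$ on $\mathbb R^p$, the Euclidean unit ball has an $\eta$-net in that norm of size at most $\exp\{C\eta^{-2}(E\|\zeta\|_*)^2\}$, where $\zeta$ is standard normal. Apply it with $\|u\|_*=\|\Sigma^{1/2}u\|_\infty$ and $u=\Sigma^{1/2}w$. We obtain $p^{C/\eta^2}$ points $w'\in\mathcal B$ such that each $w\in\mathcal B$ satisfies $\max_k|\langle e_k,w-w'\rangle|\leq\eta$ for one of them. By (4), $|\Delta(w)-\Delta(w')|\leq C\eta$ on $\mathcal E$. As $\eta$ is arbitrary, (ii) follows. ∎

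By homogeneity, $\mathcal B$ may be replaced in Lemma 2 by any fixed multiple of $\mathcal B$.

### A.3. Proof of Theorem 1

(i) Fix $\tau$. Let $z$ be the point of $\delta_A+\tau K$ nearest the origin in the norm $|\cdot|$, and put $u=z/|z|$. By convexity, $D_A(\tau)=\langle\delta_A,u\rangle-\tau H(u)$. Since $u$ is deterministic, Lemma 2(i) gives, simultaneously for all $S\subseteq\mathcal N$ with $\#S\leq\tau/h$,

$$
|d_{A\cup S}|\geq\langle d_A,u\rangle-\hat H_{\lfloor\tau/h\rfloor}(u)=D_A(\tau)-o_p(1).
$$

Apply this on a fine, finite grid of values of $\tau$, and use the Lipschitz continuity of $D_A$ and Lemma 1.

(ii) The convex hull of $\{d_S:S\subseteq\mathcal N,\#S\leq t\}$ has support function $\hat H_t(-w)$. By Lemma 2(ii), its Hausdorff distance from $thK$ is $o_p(1)$, uniformly in $t$. So there are $\theta_k\in[0,1]$ with $\sum_{k\in\mathcal N}\theta_k\leq t$, such that $v=\sum_{k\in\mathcal N}\theta_kd_ke_k$ satisfies $|\delta_A+v|\leq D_A(th)+o_p(1)$.

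Form $S$ by including each $k$ independently with probability $\theta_k$. Given the data, on $\mathcal E$, we have $E|d_S-v|^2\leq9h^2t$ and $\mathrm{var}(\#S)\leq t$. Some realization therefore has $|d_S-v|\leq6ht^{1/2}$ and $\#S\leq t+2t^{1/2}$. Discarding the excess indices changes $d_S$ by at most $6ht^{1/2}$. Since $ht^{1/2}\to0$, Lemma 1 gives the result.

(iii) For every $S\subseteq\mathcal N$,

$$
|\langle d_A,d_S\rangle|\leq\sum_{j\in A}|d_j|\sum_{k\in\mathcal N}|\Sigma_{jk}||d_k|=o_p(1),
$$

because $E|d_k|\leq(2/n)^{1/2}$ for $k\in\mathcal N$. Hence $|d_{A\cup S}|\geq|\delta_A|-o_p(1)$, uniformly in $S$.

The error rate has the form $\frac12\{\Phi(-a-b)+\Phi(-a+b)\}$, where $a=d_A^{\mathrm T}\delta/(2|d_{A\cup S}|)$ is positive on $\mathcal E$. For $a>0$ this is smallest at $b=0$, which gives the lower bound. The choice $S=\emptyset$ gives equality. ∎

### A.4. One step of the algorithm

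We first bound the probability that an observation lies near the decision boundary.

**Lemma 3.** *Let $V\sim\mathrm N(0,Q)$ with $Q\geq1/C_0$, and let $Y\geq0$ satisfy $E(Y^3\mid V)\leq C_0(1+V^2/Q)^3$. Then, for all $a>0$ and all $c$,*

$$
E\{(1+Y)\,I(|V-c|\leq aY)\}\leq Ca,
$$

*where $C$ depends only on $C_0$.*

*Proof.* The integrand is at most $(1+Y)^3\min\{1,a^2/(V-c)^2\}$. The product of $E\{(1+Y)^3\mid V=v\}$ and the density of $V$ is bounded, and $\int\min\{1,a^2/(v-c)^2\}\,dv=4a$. ∎

Let $Z=G+\sigma\xi$ be distributed as $Z_{ji}$, fix $d$, and put $V=d_S^{\mathrm T}Z$. Given $V$, each of $G^{(k)}$ and $Z^{(k)}$ is normal, with variance at most 1 and squared mean at most $V^2/Q$. Hence the moment condition holds for $Y=|G^{(k)}|+|Z^{(k)}|$ and, by Jensen's inequality, for $Y=1+\|Z_S\|^2/\#S$.

Let $S_s=A\cup\{k_1,\ldots,k_s\}$ be the set reached from $A$ after $s$ steps, with the stopping rule ignored, and put $w_s=d_{S_s}$. For an integer $L\geq1$, put $J_s=S_s\setminus S_{s-L}$ if $s\geq L$, and $J_s=S_s$ otherwise. Define $\psi(w)=\Psi_A'(|w|)/|w|$. On $\mathcal E$, for $s\leq T/h$, the norm $|w_s|$ is bounded below and

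$$
|w_s|\leq\|w_s\|_1\leq C_1,\qquad \psi(w_s)\geq\psi_0>0. \tag{11}
$$

**Lemma 4.** *Assume (1), and fix $T,\epsilon>0$. There is a constant $M$ such that, for every fixed $L$, the following holds with probability tending to 1. For all $s\leq T/h$ with $\|d_{J_s}\|\geq Mh$, and all $k\in\mathcal N\setminus S_s$,*

$$
\bigl|\widehat{\mathrm{err}}(S_s\cup\{k\})-\widehat{\mathrm{err}}(S_s)+\psi(w_s)\,y_k(w_s)\bigr|\leq\epsilon h.
$$

*Proof.* It suffices to prove the bound with $5\epsilon$ in place of $\epsilon$, for the proportion of errors in one sample $j$. Write $P_n$ for the average over that sample. Condition on $(\bar X_0,\bar X_1)$, and suppose that $\|d-\delta\|_\infty\leq3h$.

We use Bennett's inequality in the following form. If $W_1,\ldots,W_n$ are independent and centred, with $|W_i|\leq2$ and average variance at most $ah$, then

$$
P\Bigl(\Bigl|n^{-1}\sum_iW_i\Bigr|>\epsilon h\Bigr)\leq2\exp\{-\tfrac14\epsilon nh\log(1+\epsilon/a)\}. \tag{12}
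$$

Consider all quadruples $(S,J,k,c)$ in which $S\cap\mathcal I=A$, $\#(S\cap\mathcal N)\leq T/h+1$, $J\subseteq S$, $k\in\mathcal N\setminus S$, and $c$ is a multiple of $h^2$ with $|c-c_A|\leq1$. Since $h^{-1}\log p=nh$, their number, and the number of pairs $(S,c)$, is at most $\exp(C_2nh)$. The constant $C_2$ does not depend on $L$ or $M$. Put

$$
f(Z)=I(d_S^{\mathrm T}Z+d_kZ^{(k)}>c)-I(d_S^{\mathrm T}Z>c).
$$

*Step 1: removing the leave-one-out correction.* We have $\kappa\,\#S=O(h/\log p)$. Suppose that $\mathcal E$ holds and $|c-c_j(S)|\leq20h^2$. Then the indicator of (9) can differ from $I(d_S^{\mathrm T}Z_{ji}>c)$ only if

$$
|d_S^{\mathrm T}Z_{ji}-c|\leq a_n\{1+\|(Z_{ji})_S\|^2/\#S\}, \tag{13}
$$

where $a_n=C(h^2+h/\log p)=o(h)$. By Lemma 3, (13) has probability $o(h)$. Applying (12) with $a\to0$, we find that, with probability tending to 1, the proportion of observations satisfying (13) is at most $\epsilon h$ for all pairs $(S,c)$.

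On $\mathcal E$ we have $c_j(S)=c_A+O(h)$ and $|c_j(S\cup\{k\})-c_j(S)|\leq14h^2$. Take $c$ to be the grid point nearest $c_j(S)$. The change in the proportion of errors when $k$ is adjoined is then within $2\epsilon h$ of $P_nf$. For such $c$, Taylor expansion gives

$$
Ef=\Phi(-c/|d_S+d_ke_k|)-\Phi(-c/|d_S|)=-\psi(d_S)\,y_k(d_S)+O(h^2).
$$

It remains to show that $|P_nf-Ef|\leq2\epsilon h$ when $S=S_s$, simultaneously for all $k$ and $c$.

*Step 2: smoothing.* Let $\bar f$ and $\tilde f$ be obtained from $f$ and $|f|$ by integrating out the components $\xi^{(l)}$, $l\in J\cup\{k\}$. Then $|\bar f|\leq\tilde f\leq1$. We have

$$
|f|\leq I(|d_S^{\mathrm T}Z-c|\leq3h|Z^{(k)}|),
$$

so $E\tilde f\leq Ch$ by Lemma 3.

Suppose that $\|d_J\|\geq Mh$. Given everything except $\xi_J$, the variable $Z^{(k)}$ is fixed and $d_S^{\mathrm T}Z$ is normal with standard deviation at least $\sigma Mh$. Bounding its density, and then integrating out $\xi^{(k)}$, gives

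$$
\tilde f\leq3(1+|G^{(k)}|)/(\sigma M).
$$

Using Lemma 3 again,

$$
E\bar f^2\leq E\tilde f^2=E(\tilde f\,|f|)\leq Ch/M.
$$

Choose $M$ so large that, with $a=C/M$, the exponent in (12) is below $-(C_2+1)nh$. Then, with probability tending to 1,

$$
|P_n\bar f-Ef|\leq\epsilon h,\qquad P_n\tilde f\leq(C+\epsilon)h \tag{14}
$$

for all quadruples with $\|d_J\|\geq Mh$.

*Step 3: removing the smoothing along the path.* Fix $s$, $k$, $c$ and a possible value $J$ of $J_s$. If $s<L$, put $S=J$. If $s\geq L$, run the algorithm for $s-L$ steps with the candidates in $J\cup\{k\}$ withheld, and let $S$ be the union of the result and $J$.

Let $\mathcal F$ be generated by the sample means, all the vectors $G$, and all components of the vectors $\xi$ outside $J\cup\{k\}$, in both samples. In either case $S$ is $\mathcal F$-measurable. Given $\mathcal F$, the $n$ values of $f-\bar f$ are independent and centred, with average variance at most $P_n\tilde f$, which is $\mathcal F$-measurable. By (12),

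$$
P\{|P_n(f-\bar f)|>\epsilon h,\ P_n\tilde f\leq(C+\epsilon)h\}\leq2e^{-bnh},
$$

where $b>0$ depends on $\epsilon$ but not on $n$. Since $\#J\leq L+r$, there are only $\exp\{O(\log p)\}=\exp\{o(nh)\}$ choices of $(s,k,c,J)$. So, with probability tending to 1, none of these events occurs.

Finally, the scores by which a candidate is ranked depend only on that variable and the variables already chosen. Withholding candidates that are not chosen in the first $s-L$ steps therefore leaves those steps unchanged. Thus $S=S_s$ when $J=J_s$ and $k\notin S_s$. Together with (14), this gives $|P_nf-Ef|\leq2\epsilon h$, as required. ∎

### A.5. Proof of Theorem 2

(i) Fix $\eta\in(0,1)$; constants denoted by $C$ do not depend on $\eta$. Take $M$ from Lemma 4 with $\epsilon=\eta\psi_0/4$, and then take $L\geq(C_1M/\eta)^2$. All statements below hold with probability tending to 1. Let $s^*$ be the first $s$ for which either $H(w_s)\leq2\eta$ or $s=\lfloor T/h\rfloor$.

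*The algorithm does not stop before $s^*$.* We show by induction that, for $s<s^*$,

$$
y_{k_{s+1}}(w_s)\geq h\{H(w_s)-\eta\}>\eta h. \tag{15}
$$

If (15) holds at earlier steps, then $|d_{k_u}|\geq\eta h/C_1$ for $u\leq s$, by (11). Hence $\|d_{J_s}\|\geq Mh$ when $s\geq L$. The same is true when $s<L$, since then $J_s\supseteq A$. So Lemma 4 applies at step $s$.

Let $m=\lceil T/h\rceil$. By Lemma 2(ii), the $(m+1)$th largest of the $y_k(w_s)$ exists and is at least

$$
m^{-1}\{\hat H_{2m}(w_s)-\hat H_m(w_s)\}\geq h\{H(w_s)-\eta/2\}>0.
$$

Some unused candidate therefore has a gain of at least this size. By Lemma 4, the gain of the chosen candidate is smaller by at most $2\epsilon h/\psi_0=\eta h/2$. This proves (15). The step lowers $\widehat{\mathrm{err}}$ by at least $(\psi_0\eta-\epsilon)h>0$, so it is accepted.

*Up to $s^*$ the algorithm follows the flow.* Put $x_s=x(sh)$, $\alpha_s=w_{s+1}-w_s$ and $\beta_s=x_{s+1}-x_s$. Both increments have norm at most $3h$. By (6) and (15), for $s<s^*$,

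$$
\begin{aligned}
\langle\alpha_s,w_s\rangle&\leq-hH(w_s)+\eta h,&\qquad-\langle\beta_s,w_s\rangle&\leq hH(w_s),\\
-\langle\alpha_s,x_s\rangle&=y_{k_{s+1}}(x_s),&\langle\beta_s,x_s\rangle&=-hH(x_s)+O(h^2).
\end{aligned}
$$

Add these relations and sum over steps. Since $|w_0-x_0|=O(h)$, we obtain, for $s\leq s^*$,

$$
|w_s-x_s|^2\leq2T\eta+O(h)+2\sum_{u<s}\{y_{k_{u+1}}(x_u)-hH(x_u)\}.
$$

Divide the sum into consecutive blocks of length $\lceil\eta/h\rceil$, the last possibly shorter. In each block replace $x_u$ by its value $z$ at the start of the block. This changes the total by at most $C\eta$. The chosen indices are distinct, so a block of length $l$ now contributes at most $\hat H_l(z)-lhH(z)$, which is $o_p(1)$ by Lemma 2. The number of blocks is bounded. Therefore

$$
\max_{s\leq s^*}|w_s-x_s|\leq C\eta^{1/2}. \tag{16}
$$

*After $s^*$ neither error changes appreciably.* Let $s^*<t\leq T/h$, so that $H(w_{s^*})\leq2\eta$. The output $S=\hat S(A,t)$ contains $S_{s^*}$, and $\widehat{\mathrm{err}}(S)\leq\widehat{\mathrm{err}}(S_{s^*})$. In the other direction, Lemma 2(ii) gives

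$$
|d_S|^2\geq|w_{s^*}|^2-2\hat H_t(w_{s^*})\geq|w_{s^*}|^2-C\eta.
$$

By Lemma 1, $|\mathrm{err}(S)-\mathrm{err}(S_{s^*})|\leq C\eta$.

By (16), $H(x_{s^*})\leq C\eta^{1/2}$. Now $(F_A^2)'=-2H(x)$ by (6), and $H(x)$ is nonincreasing. Hence $|F_A(th)-F_A(s^*h)|\leq C\eta^{1/2}$.

These bounds, (16) and Lemma 1 show that $\mathrm{err}\{\hat S(A,t)\}$ is within $C\eta^{1/2}$ of $\Psi_A\{F_A(th)\}$ for all $t\leq T/h$. As $\eta$ is arbitrary, (i) follows.

(ii) The argument is a continuous form of a standard one for greedy approximation; compare DeVore & Temlyakov (1996). Let $z\in\delta_A+\tau_0K$ satisfy $|z|=D_A(\tau_0)$, and put $\varphi(\tau)=|x(\tau)|^2-|z|^2$. Since $x(\tau)-z\in(\tau+\tau_0)K$,

$$
\varphi(\tau)\leq2\langle x(\tau),x(\tau)-z\rangle\leq2(\tau+\tau_0)H\{x(\tau)\}=-(\tau+\tau_0)\varphi'(\tau).
$$

Thus $(\tau+\tau_0)\varphi(\tau)$ is nonincreasing, which gives (7).

(iii) For fixed $\tau$ and large $n$, the set $\hat S(A,t)$ has estimated error no greater than that of $\hat S(A,\lfloor\tau/h\rfloor)$. By Lemma 1 and parts (i) and (ii),

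$$
\mathrm{err}\{\hat S(A,t)\}\leq\Psi_A\{F_A(\tau)\}+o_p(1)\leq\Psi_A\{D_A(T)\}+C/\tau+o_p(1),
$$

where $C$ does not depend on $\tau$. Apply Theorem 1(i) and let $\tau\to\infty$.

(iv) For a null singleton $S=\{k\}$, inequality (9) holds on $\mathcal E$ whenever $\mathrm{sgn}(d_k)Z_{ji}^{(k)}>5h$. Hoeffding's inequality gives $\min_{k\in\mathcal N}\widehat{\mathrm{err}}(\{k\})\geq\frac12-o_p(1)$. By Lemma 1, an informative singleton has estimated error at most $\Phi(-|\delta_k|/2)+o_p(1)$. So the first choice is informative.

Given a current set $A\neq\mathcal I$, Lemma 1 shows that a null candidate changes $\widehat{\mathrm{err}}$ by $o_p(1)$, uniformly. By (3), an informative candidate lowers it by at least $\epsilon_0-o_p(1)$. Hence the first $r$ steps select $\mathcal I$, after which the two algorithms coincide. ∎

### A.6. Proof of Proposition 1

Put $t_1=\lceil1/h\rceil$ and $\ell(m)=2\{\log_+(mn^{-1/2})/\log p\}^{1/2}$, where $\log_+=\max(\log,0)$. If $y_1,\ldots,y_m$, with $m\leq p$, are centred normal variables with variances at most $2/n$, then

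$$
E\max_{\#S\leq t_1}\sum_{k\in S}y_k\leq\ell(m)+o(1). \tag{17}
$$

To see this, bound the sum by $t_1a+\sum_k(y_k-a)_+$ with $a=2\{n^{-1}\log_+(m/t_1)\}^{1/2}$. Then use $E(y_k-a)_+\leq(2/n)^{1/2}e^{-na^2/4}$ and $\log t_1=\frac12\log n+o(\log p)$.

Equality holds in (17) if the $y_k$ are independent with variance $2/n$. For this we may suppose that $m/t_1\to\infty$, since along any subsequence where the ratio is bounded we have $\ell(m)\to0$. Divide the variables into $t_1$ blocks of size $\lfloor m/t_1\rfloor$ and take the largest in each.

Now let $w\in\mathcal B$ and $m=\lceil n^{1/2}p^\gamma\rceil$. Let $g_1\geq g_2\geq\cdots$ be the values $|\langle e_k,w\rangle|$, $k\in\mathcal N$, followed by zeros. The support function of $V_\gamma$ is $H_\gamma(w)=m^{-1}\sum_{i\leq m}g_i$.

Apply (17) separately to the variables with the $m$ largest values and to the others, for which $g_i\leq H_\gamma(w)$. This gives $H(w)\leq3\gamma^{1/2}+3H_\gamma(w)$.

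In the other direction, let $m'=\lceil n^{1/2}p^{\gamma/4}\rceil$. Then $g_{m'}\geq H_\gamma(w)-m'/m$. By Jensen's inequality, $H(w)$ does not increase if $d_{\mathcal N}$ is replaced by its component with independent $\mathrm N(0,2\sigma^2/n)$ entries. The equality case of (17) gives

$$
H(w)\geq\sigma g_{m'}\{\ell(m')-o(1)\}\geq\sigma\gamma^{1/2}H_\gamma(w)-o(1).
$$

Both bounds are uniform in $w\in\mathcal B$. They are the two inclusions, expressed in terms of support functions. ∎

### A.7. Proofs of Theorems 3 and 4

Condition (2) holds in both models, with $q$ fixed.

For Theorem 3, put $v=-\Lambda_0(\Lambda_0^{\mathrm T}\Lambda_0)^{-1}\Lambda^{\mathrm T}\delta$. The rows of $\Lambda$ have norm at most 1, so $v$ has at most $p_1$ nonzero components, all null and of size at most $C/p_1$. Also $\Lambda^{\mathrm T}(\delta+v)=0$, and hence

$$
|\delta+v|^2=\sigma^2\|\delta\|^2+O(1/p_1).
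$$

The Bayes error is $\Phi\{-\frac12(\delta^{\mathrm T}\Sigma^{-1}\delta)^{1/2}\}$. It is at least $\Phi\{-\|\delta\|/(2\sigma)\}$, and at most $\Psi_{\mathcal I}(|\delta+v|)$, the error of the linear rule with weights $\delta+v$. This gives its limit.

In case (i), $v\in CV_\gamma$. By Proposition 1, $D_{\mathcal I}(T)\leq\sigma\|\delta\|+o(1)$ for some fixed $T$. Theorems 1(ii) and 2(iii) give the result. In case (ii), $\sum_{k\in\mathcal N}|\Sigma_{jk}|\leq p_1$ for $j\in\mathcal I$, so Theorem 1(iii) applies to every $A$. ∎

For Theorem 4, put $\sigma^2=1-\rho$, $\theta=\sigma\ell(p)$ and $\bar e=(p-r)^{-1}\sum_{k\in\mathcal N}e_k$. Then $\theta$ is bounded away from zero, and $t^*=r|\mu|/(\theta h)$. Let $\mathbf1$ be the vector of ones. For $w\in\mathcal B$ and $S\subseteq\mathcal N$ with $\#S\leq t_1$,

$$
\langle d_S,w\rangle=\rho\,(\mathbf1^{\mathrm T}w)\sum_{k\in S}d_k+\sigma^2d_S^{\mathrm T}w.
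$$

The last term is bounded by $t_1^{1/2}\|d_{\mathcal N}\|_\infty$, which has mean $o(1)$. The common factor in the $d_k$ contributes $O(t_1n^{-1/2})=o(1)$ in mean, and their remaining parts are independent. So, by the equality case of (17), uniformly on $\mathcal B$,

$$
H(w)=\theta\rho\,|\mathbf1^{\mathrm T}w|+o(1)=H_0(w)+o(1),\qquad H_0(w)=\theta|\langle\bar e,w\rangle|.
$$

Thus $K$ is within Hausdorff distance $o(1)$ of the segment joining $\pm\theta\bar e$, and

$$
D_{\mathcal I}(\tau)^2=(1-\rho)r\mu^2+\rho\,(r|\mu|-\theta\tau)_+^2+o(1), \tag{18}
$$

uniformly for bounded $\tau$.

The gradient flow $x^0$ of $H_0$, started at $\delta$, moves with velocity $\pm\theta\bar e$ until it is orthogonal to $\bar e$, and then stops. So $|x^0(\tau)|^2$ also equals the right-hand side of (18). By the subgradient inequality,

$$
\frac12\frac{d}{d\tau}|x-x^0|^2\leq H(x^0)-H(x)+H_0(x)-H_0(x^0)=o(1).
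$$

Hence $F_{\mathcal I}=D_{\mathcal I}+o(1)$ on bounded intervals. Condition (3) holds, so Theorems 1 and 2 give (8). The limiting Bayes error is given by Theorem 3.

Finally, consider a set of at most $(1-\epsilon)t^*$ variables. If it contains $\mathcal I$, its error is bounded away from the Bayes error by (8). If it omits an informative variable, then any classifier based on it has error at least $\Phi\{-(r-1)^{1/2}|\mu|/(2\sigma)\}$, which also exceeds the limiting Bayes error. ∎

## References

BICKEL, P.J. & LEVINA, E. (2004). Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli* **10**, 989–1010.

BOUCHERON, S., LUGOSI, G. & MASSART, P. (2013). *Concentration Inequalities*. Oxford: Oxford University Press.

BREZIS, H. (1973). *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*. Amsterdam: North-Holland.

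CAI, T. & LIU, W. (2011). A direct estimation approach to sparse linear discriminant analysis. *J. Amer. Statist. Assoc.* **106**, 1566–1577.

COVER, T.M. & VAN CAMPENHOUT, J.M. (1977). On the possible orderings in the measurement selection problem. *IEEE Trans. Syst. Man Cybern.* **7**, 657–661.

DEVORE, R.A. & TEMLYAKOV, V.N. (1996). Some remarks on greedy algorithms. *Adv. Comput. Math.* **5**, 173–187.

DONOHO, D.L. & JOHNSTONE, I.M. (1995). Adapting to unknown smoothness via wavelet shrinkage. *J. Amer. Statist. Assoc.* **90**, 1200–1224.

EFRON, B., HASTIE, T., JOHNSTONE, I. & TIBSHIRANI, R. (2004). Least angle regression. *Ann. Statist.* **32**, 407–499.

FAN, J. & FAN, Y. (2008). High-dimensional classification using features annealed independence rules. *Ann. Statist.* **36**, 2605–2637.

FAN, J., FENG, Y. & TONG, X. (2012). A road to classification in high dimensional space: the regularized optimal affine discriminant. *J. Roy. Statist. Soc. Ser. B* **74**, 745–771.

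HALL, P. & MILLER, H. (2010). Sequential, bottom-up variable selection for high-dimensional classification. *Aust. N. Z. J. Stat.* **52**, 403–421.

HALL, P. & PHAM, T. (2010). Optimal properties of centroid-based classifiers for very high-dimensional data. *Ann. Statist.* **38**, 1071–1093.

INGSTER, Y.I., POUET, C. & TSYBAKOV, A.B. (2009). Sparse classification boundaries. arXiv:0903.4807.

KOHAVI, R. & JOHN, G.H. (1997). Wrappers for feature subset selection. *Artif. Intell.* **97**, 273–324.

MAI, Q., ZOU, H. & YUAN, M. (2012). A direct approach to sparse discriminant analysis in ultra-high dimensions. *Biometrika* **99**, 29–42.

MALACH, E., YEHUDAI, G., SHALEV-SHWARTZ, S. & SHAMIR, O. (2020). Proving the lottery ticket hypothesis: pruning is all you need. In *Proc. 37th International Conference on Machine Learning*.

NG, A.Y. (1998). On feature selection: learning with exponentially many irrelevant features as training examples. In *Proc. 15th International Conference on Machine Learning*.

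PAJOR, A. & TOMCZAK-JAEGERMANN, N. (1986). Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.* **97**, 637–642.

RAMANUJAN, V., WORTSMAN, M., KEMBHAVI, A., FARHADI, A. & RASTEGARI, M. (2020). What's hidden in a randomly weighted neural network? In *Proc. IEEE/CVF Conference on Computer Vision and Pattern Recognition*.

STEIN, C.M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.

YE, M., GONG, C., NIE, L., ZHOU, D., KLIVANS, A. & LIU, Q. (2020). Good subnetworks provably exist: pruning via greedy forward selection. In *Proc. 37th International Conference on Machine Learning*. arXiv:2003.01794.
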